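# Doubly Stochastic Attention Has Parametric Token Sample Complexity at Every Horizon and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention computed on $n$ tokens approaches its infinite-context limit slowly when the scores are large. For a softmax head of horizon $H$, bounded tokens can require $e^{2H}$ samples, and on Gaussian tokens the convergence exponent decays like $H^{-2}$. We prove that both effects disappear when the attention matrix is normalized along its columns as well as its rows. For every bounded token distribution, such a Sinkhorn head of dimension $k$ has $L^1$ error at most $C_kH^{3k/4}/\sqrt n$. For $k\ge2$, no estimator achieves a smaller power of $H$. For sub-Gaussian tokens, the rate is $n^{-1/2}$ up to logarithms, at every horizon and every depth. The main tool is a new stability theorem: entropic transport plans are Lipschitz functions of their marginals in total variation, with a constant controlled by the approximate nonnegative rank of the kernel. It also gives the parametric rate for entropic transport maps, with a constant polynomial in the inverse regularization and no regularity assumption on the marginals.

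## 1 Introduction

A Transformer reading a long input can be viewed as estimating what it would compute on the underlying token distribution. Bohbot et al. (2026) call the rate of this approximation *token sample complexity*. They relate it to the *attention horizon* $H$, which measures the size of the query–key scores. Their two bounds form a trade-off. One has the parametric rate $n^{-1/2}$ and a constant exponential in $H$. The other has a mild constant and a rate $n^{-\beta}$, where $\beta\to0$ as $H$ grows. They observe such slow rates in trained encoders.

For softmax, the trade-off is real. A key that occurs with frequency $e^{-2H}$ can receive half of all attention (Remark 4.5). On Gaussian tokens, the sharp worst-case exponent is $\min\{1/2,1/(1+H^2)\}$ (Yang, 2026).

We ask whether this is the price of large scores or only of the softmax normalization. We study Sinkhorn attention (Sander et al., 2022), which keeps the scores and biases the keys so that each receives the same total attention. Rare keys can then no longer dominate. However, the biases solve a global system of equations whose conditioning can be exponentially bad in $H$. We show that this ill-conditioning does not reach the attention weights.

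Our contributions are the following.

- In Section 4.1, we prove that the Sinkhorn plan is Lipschitz in its marginals for the total variation norm. For dot-product scores in dimension $k$, the constant is $C_kH^{k/2}$.
- In Section 4.2, we bound the error of one head by $C_kH^{3k/4}/\sqrt n$ for every bounded token distribution. Section 4.4 gives a minimax lower bound that matches up to logarithms.
- In Section 5, we treat unbounded tokens and deep networks. For sub-Gaussian tokens, the exponent is $1/2$ for all weights and all depths. We also deduce new rates for entropic transport maps.

## 2 Background and related work

**Token sample complexity of softmax attention.** Bohbot et al. (2026) and Boursier and Boyer (2026) prove polynomial rates for sub-Gaussian tokens, and Yang (2026) finds the sharp Gaussian exponents for one layer. For deep softmax models, see Chen et al. (2026) on propagation of chaos and Cole et al. (2026) on stability for sub-Gaussian data.

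**Sinkhorn attention.** The mechanism and its mean-field form are due to Sander et al. (2022); see also Castin et al. (2025). Pethick (2026) bounds the Lipschitz constant of a Sinkhorn block in the Frobenius norm. That norm cannot give our rates (Remark 4.6).

**Statistics of entropic transport.** A Sinkhorn head is an entropic transport plan with regularization $\varepsilon=1/H$. The optimal *cost* is estimated at the rate $n^{-1/2}$ with a constant polynomial in $1/\varepsilon$ (Genevay et al., 2019; Mena and Niles-Weed, 2019). For the *map*, the bounds known to us show the same trade-off as softmax.

- Rigollet and Stromme (2025) obtain the rate $n^{-1/2}$ on compact supports, with a constant exponential in $1/\varepsilon$.
- Stromme (2023) obtains a polynomial constant with the rate $n^{-1/4}$. His parametric rate requires a marginal with a regular density on a manifold.
- For general sub-Gaussian marginals, Werenski et al. (2023) obtain the $L^1$ rate $n^{-1/6}$.

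**Stability of entropic plans.** Earlier estimates have exponential constants (Carlier and Laborde, 2020), are of Hölder type (Eckstein and Nutz, 2022), or use the Wasserstein distance between the marginals (Divol et al., 2025). The last of these does not converge at the parametric rate in general.

**Ideas we borrow.** On a finite graph, weighted least-squares projections are bounded independently of the weights (Stewart, 1989; Vavasis, 1994). Lemma B.1 is a version of this principle in which the number of vertices is replaced by a nonnegative rank. Our kernel factorization discretizes the positive Gaussian features of Scetbon and Cuturi (2020) and Choromanski et al. (2021). The last step of our lower bound is the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3 Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the total variation norm of a signed measure. Constants $c_k,C_k>0$ depend only on $k$ and may change between lines. Throughout, $n\ge2$.

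**Definition 3.1 (Sinkhorn plan).** Let $s$ be a score on $\mathcal X\times\mathcal Y$, and let $\mu,\nu$ be probability measures. Their Sinkhorn plan $\pi(\mu,\nu)$ is the coupling of $\mu$ and $\nu$ of the form
$$\pi(dx,dy)=e^{F(x)+G(y)+s(x,y)}\,\mu(dx)\,\nu(dy).$$

The plan exists and is unique if $s$ is bounded, or if $s$ is an inner product of square-integrable maps (Nutz, 2021, Theorems 2.1 and 4.2). For bounded $s$, the potentials are bounded and unique up to $(F+c,G-c)$. They extend to all points through
$$F(x)=-\log\int e^{G(y)+s(x,y)}d\nu(y),\qquad G(y)=-\log\int e^{F(x)+s(x,y)}d\mu(x).\tag{1}$$

**Definition 3.2 (Sinkhorn self-attention).** A head consists of measurable query, key and value maps $q,\kappa,v:\mathbb R^d\to\mathbb R^k$. Its score is $s(x,y)=\langle q(x),\kappa(y)\rangle$. For a token distribution $\nu$, let $G$ be the second potential of $\pi(\nu,\nu)$, and set
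$$f(x)=\frac{\int e^{s(x,y)+G(y)}\,v(y)\,d\nu(y)}{\int e^{s(x,y)+G(y)}\,d\nu(y)}.$$
The map $f_n$ is defined in the same way from the empirical measure $\nu_n$ of $n$ i.i.d. tokens.

Taking $G=0$ would give softmax attention. With the potential of $\pi(\nu_n,\nu_n)$, the attention matrix is doubly stochastic. We measure the error both on the context and on fresh queries:
$$\mathcal E_n=\|f_n-f\|_{L^1(\nu_n)}+\|f_n-f\|_{L^1(\nu)}.$$

**Definition 3.3 (Horizon).** For $H\ge1$, a head is *$H$-bounded* if $\|q\|^2\le H$, $\|\kappa\|^2\le H$ and $\|v\|\le1$ on a set carrying $\nu$.

Suppose that $s(x,y)=\langle Ax,y\rangle$, with $A$ of rank at most $k$, and that the tokens have norm at most $R$. The singular value decomposition then gives $\|q\|^2,\|\kappa\|^2\le R^2\|A\|_2$. This is the horizon of Bohbot et al. (2026) for compactly supported tokens.

## 4 Convergence of the attention map

### 4.1 Stability result

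A score $s$ has *positive rank $(M,\Lambda)$* if there are nonnegative measurable functions $a_j,b_j$ such that
$$S\le e^{s}\le\Lambda S,\qquad S(x,y)=\sum_{j=1}^Ma_j(x)b_j(y).$$

**Theorem 4.1 (Lipschitz stability of Sinkhorn plans).** *If a bounded score has positive rank $(M,\Lambda)$, then for all probability measures $\mu,\nu,\mu',\nu'$,*
$$\|\pi(\mu,\nu)-\pi(\mu',\nu')\|_1\le4\Lambda M\big(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\big).$$

The constant involves neither the size of the score nor any spectral gap of the marginals.

**Lemma 4.2 (Positive rank of dot-product scores).** *Let $H\ge1$ and $0<\delta\le1$. On the ball of radius $\sqrt H$ in $\mathbb R^k$, the inner product has positive rank $(M,e^\delta)$ with $M\le C_kH^{k/2}\log^k(e/\delta)$.*

Theorem 4.1 also covers an incomplete normalization. Suppose that Sinkhorn's algorithm is stopped with row sums $1$ and column sums $c_j$. The outputs of an $H$-bounded head then differ from the exact ones by at most $C_kH^{k/2}\frac1n\sum_j|c_j-1|$ on average.

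### 4.2 Convergence result

**Theorem 4.3 (Parametric rate with a polynomial constant).** *For every $H$-bounded head and every token distribution,*
$$\mathbb E\,\mathcal E_n\le C_k\frac{H^{3k/4}}{\sqrt n}.$$
*Moreover, with probability at least $1-\delta$,*
$$\mathcal E_n\le C_k\,\frac{H^{3k/4}+H^{k/2}\sqrt{\log(1/\delta)}}{\sqrt n}.$$

The bound does not depend on the embedding dimension $d$. Since $\nu$ is arbitrary, it may be the empirical distribution of a long document that is being subsampled.

### 4.3 Sketch of proof of Theorems 4.1 and 4.3

**Step 1: Linearization.** The derivative of $\int h\,d\pi$ with respect to the marginals is the projection $u(x)-w(y)$ of $h$ onto additive functions in $L^2(\pi)$.

**Step 2: Bounding the projection.** For $|h|\le1$, the pairs whose values $u(x),w(y)$ straddle a given level differ by at most $1$ on average. Up to a factor $\Lambda$, the plan is a mixture of $M$ product measures. This forces every level to lie within $2\Lambda$ of one of $2M$ medians. Hence the range of $u$ and $w$ has length at most $8\Lambda M$, where $M\approx H^{k/2}$.

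**Step 3: Uniform concentration.** The functions $u$ and $w$ depend on the sample, but they are built from attention outputs. The class of all such outputs has complexity $\sqrt{M/n}$. The product of the two factors is $M^{3/2}/\sqrt n$.

Full proofs are in Appendices B.1–B.3.

### 4.4 Optimality

The two factors in Step 3 can be attained simultaneously.

**Theorem 4.4 (Minimax lower bound).** *Let $k\ge2$ and $H^{5k/2}\le n\le e^{c_kH}$. For every estimator $\hat f$ computed from $n$ i.i.d. triples $(q,\kappa,v)$, there is an $H$-bounded law of these triples for which*
$$\mathbb E\|\hat f-f\|_{L^1(\nu)}\ge\frac{c_k}{\log H}\left(\frac{H}{\log n}\right)^{3k/4}\frac1{\sqrt n}.$$

The construction in Appendix B.4 contains about $M$ small clusters. Each sends any surplus of queries to one region and draws any deficit from another. These imbalances therefore add in absolute value, giving a flow of order $\sqrt{M/n}$. The two regions communicate through a chain of about $M$ tokens, and the flow changes the attention of every one of them.

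**Remark 4.5 (Softmax needs exponentially many tokens).** Take $k=1$ and $q\equiv\sqrt H$. Let $(\kappa,v)$ equal $(\sqrt H,1)$ with probability $p$, and $(-\sqrt H,0)$ otherwise. The limiting softmax output is $0$ for $p=0$ and at least $1/2$ for $p=e^{-2H}$. If $n\le e^{2H}/2$, then under the second law the rare key is absent with probability at least $1/2$. Every estimator then has risk at least $1/8$ under one of the two laws.

**Remark 4.6 (Why $L^1$).** Since the outputs are bounded, Theorem 4.3 gives the rate $n^{-1/4}$ in $L^2$. No better exponent holds for $f_n$ with a constant polynomial in $H$.

To see this, take $H=\log n$, $q=\sqrt Hz$ and $\kappa=\sqrt Hv$. Here $v$ is a uniform sign, and $z\in\{-1,0,1\}$ is independent and symmetric with $\mathbb P(z=0)=n^{-1/2}$. Then $f=\tanh(Hz)$ and $f_n=\tanh(Hz+b)$ for a random $b$. If $|b|\le1$, double stochasticity gives
$$\Big|\frac1n\sum_i(v_i-z_i)\Big|\le\nu_n(z=0)+O(n^{-2}).$$
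By the central limit theorem, this fails with probability bounded below. In that case $\|f_n-f\|_{L^2(\nu)}\ge\tanh(1)\,n^{-1/4}$.

## 5 Convergence of the transformed distribution

### 5.1 Unbounded tokens

**Theorem 5.1 (Only quantiles matter).** *Let $q,\kappa$ be square-integrable. Suppose that $B\ge1$ and $b>0$ satisfy $\mathbb E\|v\|^2\le b^2$ and*
$$\nu\big(\|q\|^2\le B,\ \|\kappa\|^2\le B,\ \|v\|\le b\big)\ge1-n^{-3}.$$
*Then $\mathbb E\,\mathcal E_n\le C_k\,b\,B^{3k/4}/\sqrt n$.*

**Corollary 5.2 (Sub-Gaussian tokens).** *Suppose that $\mathbb Ee^{\langle t,X\rangle}\le e^{t^\top\Sigma t/2}$ for all $t$, with $\Sigma\succ0$. Let $Q,K,V\in\mathbb R^{k\times d}$ define the head, and put $H_\Sigma=\|\Sigma^{1/2}K^\top Q\Sigma^{1/2}\|_2$. Then*
$$\mathbb E\,\mathcal E_n\le C_k\|V\Sigma^{1/2}\|_2\,(1+H_\Sigma)^{3k/4}\,\frac{(\log n)^{3k/4+1/2}}{\sqrt n}.$$

This is the setting in which Bohbot et al. (2026) obtain the softmax exponent $1/(2(1+32H_\Sigma^2))$. Here the horizon affects only the constant. Heavy tails are also allowed. If the tokens have $p\ge2$ moments, Markov's inequality and Theorem 5.1 give the rate $n^{-1/2+(9k+6)/(2p)}$.

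### 5.2 Deep composition of layers

A layer with $N_h$ heads replaces token $x_i$ by $\psi(x_i,o_i^1,\dots,o_i^{N_h})$, where the $o_i^j$ are the Sinkhorn outputs. We assume that $\psi$ is $\Gamma$-Lipschitz, $\Gamma\ge1$, for the sum of the norms of its arguments. This covers residual connections and ReLU networks. All maps may change from layer to layer.

Let $X_i^\ell$ be token $i$ after $\ell$ layers. Let $\bar X_i^\ell$ be the same token when each head uses its population map $f$, computed from the current population law. Set
$$e_\ell=\frac1n\sum_{i=1}^n\|X_i^\ell-\bar X_i^\ell\|.$$

**Theorem 5.3 (The exponent is $1/2$ at every depth).** *Let $\gamma_L=3k/4+(L-1)(k/2+1)$.*

*(a) Normalized heads. Suppose that every head is $H$-bounded on $\mathbb R^d$, that $q,\kappa$ are $\sqrt H$-Lipschitz, and that $v$ is $1$-Lipschitz. Then, for every token distribution,*
$$\mathbb E\,e_L\le(C_kN_h\Gamma)^L\,\frac{H^{\gamma_L}}{\sqrt n}.$$

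*(b) Linear heads. Suppose that $q,\kappa,v$ are linear with operator norms at most $\Gamma$, that $\|\psi(0)\|\le\Gamma$, and that $\mathbb Ee^{\|X\|^2/\Gamma^2}\le2$. Then*
$$\mathbb E\,e_L\le C\,\frac{(\log n)^{\gamma_L+1/2}}{\sqrt n},$$
*where, for fixed $k$ and $L$, the constant $C$ is polynomial in $N_h$ and $\Gamma$.*

Moment convergence follows because the $\bar X_i^L$ are i.i.d. For a real $L_0$-Lipschitz function $h$ with $h(\bar X_1^L)$ square-integrable,
$$\mathbb E\Big|\frac1n\sum_ih(X_i^L)-\mathbb Eh(\bar X_1^L)\Big|\le L_0\,\mathbb Ee_L+\sqrt{\frac{\operatorname{Var}h(\bar X_1^L)}n}.$$

### 5.3 Entropic transport maps

Let $T_\varepsilon(x)=\mathbb E[Y\mid X=x]$ under the entropic plan between two laws $\mu,\mu'$ on $\mathbb R^k$, for the cost $\|x-y\|^2/2$ and $\varepsilon\le1$. Let $\hat T_\varepsilon$ be the plug-in estimator from $n$ samples of each law. Pair the samples into tokens $(x,y)$, and take $q=x/\sqrt\varepsilon$, $\kappa=y/\sqrt\varepsilon$ and $v=y$. Theorems 4.3 and 5.1 give the following.

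**Corollary 5.4.** *If both laws are supported in the unit ball, then*
$$\mathbb E\|\hat T_\varepsilon-T_\varepsilon\|_{L^1(\mu)}\le C_k\,\varepsilon^{-3k/4}\,n^{-1/2}.$$
*If they are sub-Gaussian with $\Sigma=I$, the same holds with an extra factor $(\log n)^{3k/4+1/2}$.*

## 6 Conclusion

The slow convergence of attention at large horizons comes from normalizing only the rows. Once the columns are normalized too, the parametric rate holds at every horizon and depth. For one head with $k\ge2$, the optimal constant is $H^{3k/4}$ up to logarithms.

The results concern bidirectional attention, since a causal doubly stochastic matrix is the identity. They are most informative when the head dimension is small or the horizon is large. We have not determined the best power of $H$ for $k=1$, for several layers, or in the special case of Corollary 5.4, where values equal keys. The minimax rate for $n<H^{5k/2}$ is also left open.

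## A Tools

### A.1 Empirical process theory

For a class $\mathcal G$, let $\mathcal N(\delta,\mathcal G)$ be the supremum over probability measures $\rho$ of its $L^2(\rho)$ covering number. We use two facts from van der Vaart and Wellner (1996, Section 2.6 and Theorem 2.14.1).

**(E1)** Suppose that the functions in $\mathcal G$ take values in $[-1,1]$, and that their subgraphs are positivity sets of functions from a vector space of dimension $D$. Then $\log\mathcal N(\delta,\mathcal G)\le CD\log(e/\delta)$ for $0<\delta\le1$.

**(E2)** If $\mathcal G$ is bounded by $2$ and separable for the supremum norm, then
$$\mathbb E\sup_{g\in\mathcal G}\Big|\int g\,d(\nu_n-\nu)\Big|\le\frac C{\sqrt n}\int_0^2\sqrt{1+\log\mathcal N(\delta,\mathcal G)}\,d\delta.$$

### A.2 Differentiating the Sinkhorn plan

For a bounded score, define the conditional expectations
$$Ph(x)=\int h\,e^{F+G+s}\,d\nu(y),\qquad P^*h(y)=\int h\,e^{F+G+s}\,d\mu(x).$$

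**Lemma A.1.** *Let $\mu_t,\nu_t$, $t\in[0,1]$, be affine paths of probability measures. Let $s_t$ be a polynomial in $t$ with bounded measurable coefficients. The potentials can be chosen $C^1$ in $t$ for the supremum norm. For each $t\in(0,1)$ and each bounded $h$, there are bounded functions $u(x),w(y)$ such that*
$$u=P(h+w),\qquad w=P^*(u-h),\tag{2}$$
*and*
$$\frac d{dt}\int h\,d\pi_t=\int u\,d\dot\mu-\int w\,d\dot\nu+\int(h-u+w)\,\dot s_t\,d\pi_t.\tag{3}$$

*Proof.* Composing the two equations in (1) shows that $G$ is a fixed point of a map $\mathcal S_t$ that commutes with adding constants. Consider $\mathcal S_t$ on bounded functions modulo constants, with the oscillation norm. It is $C^1$ in $(t,G)$ near a fixed point, also for $t$ slightly outside $[0,1]$. Its derivative in $G$ is $P^*P$. Because $e^{F+G+s}$ is bounded below, $P^*P$ is a strict contraction, so the implicit function theorem applies. A fixed point modulo constants is a true fixed point, since $e^{F+G+s}$ and $e^{F+\mathcal S_t(G)+s}$ both integrate to one. This proves the first claim.

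The contraction also lets us solve $w=P^*Pw+P^*(Ph-h)$ modulo a constant. Integrating against $\nu_t$ shows that this constant is zero. Setting $u=P(h+w)$ gives (2).

By (2), the residual $h-u+w$ is orthogonal in $L^2(\pi_t)$ to every function $\alpha(x)+\beta(y)$. For $0<t<1$, the measures $\dot\mu,\dot\nu$ have bounded densities with respect to $\mu_t,\nu_t$. Hence $\dot\pi_t=(\alpha(x)+\beta(y)+\dot s_t)\pi_t$ for some bounded $\alpha,\beta$. The marginals of $\dot\pi_t$ are $\dot\mu$ and $\dot\nu$. Integrating $h=(u-w)+(h-u+w)$ against $\dot\pi_t$ gives (3). ∎

## B Proofs

### B.1 Proof of Theorem 4.1

**Lemma B.1 (Bounded projection).** *Let a bounded score have positive rank $(M,\Lambda)$. Let $|h|\le1$, and let bounded $u,w$ satisfy (2). After adding one common constant to $u$ and $w$, we have $|u|,|w|\le4\Lambda M$ almost everywhere.*

*Proof.* Write $U=u(X)$ and $W=w(Y)$. Fix a level $a\in\mathbb R$, and let $\mathcal C$ be the event that exactly one of $U,W$ exceeds $a$. Testing the residual $h-U+W$ against $\mathbf 1_{U>a}-\mathbf 1_{W>a}$ gives
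$$\mathbb E_\pi\big[|U-W|\mathbf 1_{\mathcal C}\big]\le\pi(\mathcal C).$$
By the rank assumption, $\tilde\pi\le\pi\le\Lambda\tilde\pi$, where $\tilde\pi=\sum_j\omega_j\mathbb P_j$. This sum has at most $M$ terms, with $\omega_j>0$, and each $\mathbb P_j$ is a product probability measure. Therefore
$$\sum_j\omega_j\,\mathbb E_j\big[|U-W|\mathbf 1_{\mathcal C}\big]\le\Lambda\sum_j\omega_j\,\mathbb P_j(\mathcal C).\tag{4}$$

Let $m_j,m_j'$ be medians of $U,W$ under $\mathbb P_j$. Suppose that $a$ is at distance more than $2\Lambda$ from all these medians. We claim that $\mathbb E_j[|U-W|\mathbf 1_{\mathcal C}]>\Lambda\mathbb P_j(\mathcal C)$ whenever $\mathbb P_j(\mathcal C)>0$.

- If both medians lie below $a$, then $\mathbb E_j(a-U)_+$ and $\mathbb E_j(a-W)_+$ both exceed $\Lambda$. By independence,
$$\mathbb E_j\big[|U-W|\mathbf 1_{\mathcal C}\big]\ge\mathbb P_j(U>a)\,\mathbb E_j(a-W)_++\mathbb P_j(W>a)\,\mathbb E_j(a-U)_+.$$
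The claim follows from $\mathbb P_j(\mathcal C)\le\mathbb P_j(U>a)+\mathbb P_j(W>a)$.
- If both medians lie above $a$, the symmetric argument applies.
- If they lie on opposite sides, then with probability at least $1/4$, the event $\mathcal C$ occurs and $|U-W|>4\Lambda$. The expectation thus exceeds $\Lambda$.

Together with (4), the claim forces $\pi(\mathcal C)=0$. Since $\pi$ is equivalent to $\mu\otimes\nu$, the indicators $\mathbf 1_{U>a}$ and $\mathbf 1_{W>a}$ are then almost surely equal to the same constant.

Let $I$ be the smallest interval containing the essential ranges of $U$ and $W$. We have shown that each interior point of $I$ lies within $2\Lambda$ of one of at most $2M$ medians. Hence $|I|\le8\Lambda M$. Subtracting the midpoint of $I$ from $u$ and $w$ preserves (2). ∎

To prove Theorem 4.1, join the two pairs of marginals by affine paths and keep the score fixed. For $|h|\le1$, equation (3) and Lemma B.1 give
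$$\Big|\frac d{dt}\int h\,d\pi_t\Big|\le4\Lambda M\big(\|\dot\mu\|_1+\|\dot\nu\|_1\big).$$
Integrate in $t$ and take the supremum over $h$. ∎

### B.2 Proof of Lemma 4.2

For $x,y,z\in\mathbb R^k$,
$$e^{\langle x,y\rangle}\,e^{-\|x+y-z\|^2/2}=e^{-\|z\|^2/2}\cdot e^{\langle x,z\rangle-\|x\|^2/2}\cdot e^{\langle y,z\rangle-\|y\|^2/2}.\tag{5}$$
For each $z$, the right side is a positive function of $x$ times a positive function of $y$.

Put $\ell=\log(Ck/\delta)$ for a large absolute constant $C$, and $\eta=\ell^{-1/2}$. Let $Z$ be the set of points of $\eta\mathbb Z$ with modulus at most $2\sqrt H+1+\sqrt{2\ell}$. For $|t|\le2\sqrt H$,
$$\frac\eta{\sqrt{2\pi}}\sum_{z\in Z}e^{-(t-z)^2/2}=1+O(e^{-\ell}).$$
Indeed, Poisson summation gives $1+O(e^{-2\pi^2\ell})$ for the sum over all of $\eta\mathbb Z$, and the omitted terms contribute at most $2e^{-\ell}$.

Summing (5) over $z\in Z^k$ therefore gives a constant multiple of $e^{\langle x,y\rangle}$, up to a factor in $[e^{-\delta/2},e^{\delta/2}]$. The number of terms is $|Z|^k\le C_kH^{k/2}\log^k(e/\delta)$. ∎

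### B.3 Proof of Theorem 4.3

Working coordinate by coordinate, we may assume that $v$ is scalar. We restrict the token space to the set where the head is $H$-bounded.

**Step 1: The class of attention outputs.** Let $\mathcal H$ be the class of functions on the ball of radius $\sqrt H$ of the form
$$\phi(x)=\frac{\int e^{\langle x,y\rangle}\lambda'(dy)}{\int e^{\langle x,y\rangle}\lambda(dy)}.$$
Here $\lambda$ is a nonzero finite positive measure on the ball, and $\lambda'$ is a signed measure with $|\lambda'|\le\lambda$. The class is bounded by $1$ and equicontinuous, hence separable.

Replacing the kernel by the approximation in Lemma 4.2 changes $\phi$ by at most $e^\delta-1\le2\delta$. The new function has the form $\sum_j\alpha_ja_j(x)/\sum_j\beta_ja_j(x)$, with a positive denominator. Its subgraph is the positivity set of
$$(x,t)\mapsto\sum_j(\alpha_j-t\beta_j)\,a_j(x),$$
which belongs to a fixed space of dimension at most $2M$. By (E1),
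$$\log\mathcal N(3\delta,\mathcal H)\le C_kH^{k/2}\log^{k+1}(e/\delta).$$

Define
$$\mathcal G=\big\{\phi\circ q,\ \ \phi\circ\kappa,\ \ v\cdot(\phi\circ\kappa),\ \ |\phi\circ q-f|\ :\ \phi\in\mathcal H\big\},\qquad\Delta=\sup_{g\in\mathcal G}\Big|\int g\,d(\nu_n-\nu)\Big|.$$
Each of the four subclasses has covering numbers no larger than those of $\mathcal H$. By (E2),
$$\mathbb E\Delta\le C_kH^{k/4}/\sqrt n.\tag{6}$$
By McDiarmid's inequality, $\Delta\le\mathbb E\Delta+\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

**Step 2: A deterministic bound.** Let $\nu_t=(1-t)\nu+t\nu_n$, with plan $\pi_t=\pi(\nu_t,\nu_t)$ and attention map $f_t$. Take $\Lambda=e$ and $M\le C_kH^{k/2}$ from Lemma 4.2. Fix $t\in(0,1)$, and set
$$\sigma=\operatorname{sign}\dot f_t,\qquad h(x,y)=\sigma(x)\big(v(y)-f_t(x)\big).$$
For every $t'$, we have $\int h\,d\pi_{t'}=\int\sigma(f_{t'}-f_t)\,d\nu_{t'}$. Differentiating at $t'=t$ and using (3) gives
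$$\int|\dot f_t|\,d\nu_t=\int(u-w)\,d(\nu_n-\nu).$$
Since $Ph=0$, equations (2) become
$$u=Pw,\qquad w=P^*(u+\sigma f_t)-v\,P^*\sigma.$$
As $|h|\le2$, Lemma B.1 allows us to assume $|u|,|w|\le8\Lambda M$ almost everywhere for $\nu_t$.

If $|g|\le1$ almost everywhere, then $Pg=\phi\circ q$ and $P^*g=\phi'\circ\kappa$ for some $\phi,\phi'\in\mathcal H$. Consequently,
$$\int|\dot f_t|\,d\nu_t\le(16\Lambda M+2)\,\Delta.$$

**Step 3: Combining the bounds.** The function $D(t)=\int|f_t-f|\,d\nu_t$ is Lipschitz and vanishes at $0$. For almost every $t$,
$$D'(t)\le\int|\dot f_t|\,d\nu_t+\int|f_t-f|\,d(\nu_n-\nu)\le(16\Lambda M+3)\,\Delta.$$
Now $D(1)=\|f_n-f\|_{L^1(\nu_n)}$, and $\|f_n-f\|_{L^1(\nu)}\le D(1)+\Delta$. Thus $\mathcal E_n\le C_kH^{k/2}\Delta$, and Step 1 completes the proof. ∎

### B.4 Proof of Theorem 4.4

Put $\theta=40\log n$. Let $m$ be the largest multiple of $4$ with $k(18m)^2\theta\le H$, and put $r=m^{k-1}$. Choosing $c_k$ small makes $m$ as large as needed.

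We place queries and keys at lattice points $x,y\in[0,18m]^k$, and set $q=\sqrt\theta\,x$ and $\kappa=\sqrt\theta\,y$. Up to row and column factors, the kernel is $e^{-\theta c(x,y)/2}$, where $c(x,y)=\|x-y\|^2$.

**Step 1: A tree.** In the planar grid $\{0,\dots,m+1\}\times\{-r,\dots,r\}$, with coordinates $(a,b)$, form a tree from three parts.

- The *left comb* consists of the column $a=0$, $1\le b\le r$, and the rows $0\le a\le m$ at even heights $b\ge2$.
- The *right comb* consists of the column $a=m+1$, and the rows $1\le a\le m+1$ at odd heights $b\ge1$.
- The *snake* starts at $(0,1)$, traverses $\{0,\dots,m\}\times\{-r,\dots,0\}$ row by row, and ends at $(m+1,-r)$.

Embed the grid in $\mathbb Z^k$ by $(a,b)\mapsto6(a,\gamma(b))$, where $\gamma$ is a self-avoiding nearest-neighbor path in $\{0,\dots,3m-1\}^{k-1}$. Subdivide the tree into unit edges and call it $\mathcal T$. Two of its vertices are at distance $1$ only if they are adjacent in $\mathcal T$. Vertices with even coordinate sum are queries, and the others are keys.

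**Step 2: The clusters.** For each $1\le a\le m-1$ and even $2\le b\le r$, let $\mathsf a,\mathsf b$ be the images of $(a,b)$ and $(a,b-1)$. They lie in the left and right comb respectively. With $\mathbf e=(\mathsf b-\mathsf a)/6$ and $\mathbf e_1$ the first basis vector, add a *cluster* consisting of a query and a key:
$$p=\mathsf a+2\mathbf e+\mathbf e_1,\qquad p'=\mathsf a+4\mathbf e.$$
The number of clusters is $J=(m-1)r/2$, which is even. The costs are as follows.

- The internal pair $(p,p')$ has cost $5$.
- The *exit* $(p,\mathsf a+\mathbf e_1)$ and the *entry* $(\mathsf b,p')$ have cost $4$.
- Every other query–key pair involving $p$ or $p'$ has cost at least $8$.

For the last point, a direct computation handles the two rows through $\mathsf a$ and $\mathsf b$. All other tree edges, and the segments $[\mathsf a,\mathsf b]$ of other clusters, are at distance at least $6$ from this cluster's segment. Both $p$ and $p'$ are within distance $1$ of their own segment.

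Let $N$ be the number of edges of $\mathcal T$ plus the number of internal pairs. Give each mass $1/N$, and let $\mu$ and $\rho$ be the resulting query and key marginals. Let $\mathsf S$ be the set of queries in the interior of the snake. Then
$$J\ge m^k/4,\qquad|\mathsf S|\ge m^k,\qquad m^k\le N\le37m^k\le H^{k/2}.$$
In particular, $n\ge N^5$. The value $v$ alternates between $1$ and $0$ on the keys of the snake, and is $0$ elsewhere.

Put $\tau=\frac14\sqrt{N/n}$, so that $\tau\le1/(4N^2)$. For $\xi\in[-1,1]^{J/2}$, define $\mu_\xi$ by changing the query masses of clusters $2i-1$ and $2i$ to $(1+\tau\xi_i)/N$ and $(1-\tau\xi_i)/N$. A token has independent query and key, with laws $\mu_\xi$ and $\rho$. Write
$$\Phi=\frac\tau N\sum_i|\xi_i|$$
for the total surplus of the clusters.

**Step 3: The plan.** Attach a cluster to $\mathcal T$ by its exit if $\mu_\xi(p)\ge1/N$, and by its entry otherwise. Call this edge its *link*. With the internal pairs, we obtain a spanning tree $\mathcal T'$ of all queries and keys.

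There is a unique signed measure $\pi^*$ on the edges of $\mathcal T'$ with marginals $\mu_\xi,\rho$. Its mass on an edge is the query mass minus the key mass of the component containing the query end, once the edge is removed. This gives three facts.

- A link has mass $|\mu_\xi(p)-1/N|$.
- Every other edge has mass within $\tau$ of $1/N$.
- For $x\in\mathsf S$, the edge toward the right comb has mass $1/N+\Phi$, and the other edge has mass $1/N-\Phi$.

We claim that
$$\|\pi(\mu_\xi,\rho)-\pi^*\|_1\le1/n.\tag{7}$$

Define $\varphi=1$ on the queries of $\mathcal T$ and $\chi=0$ on its keys. Set $(\varphi(p),\chi(p'))=(4,1)$ for a cluster attached by its exit, and $(2,3)$ otherwise. By the costs listed above, the slack $c-\varphi-\chi$ is zero on $\mathcal T'$ and at least $1$ on every other query–key pair.

Let $\tilde\pi=\pi^*$ on $\mathcal T'$, with $n^{-5}$ added on each link. Since $\mathcal T'$ is a tree, there are $F,G$ with $F(x)+G(y)=\log(N\tilde\pi_{xy})$ on its edges, and $F=0$ at a fixed query of $\mathcal T$. This logarithm has modulus at most $5\log n$ on a link, and at most $1/(2N)$ on any other edge. A path from the fixed query crosses at most one link. Hence $|F|,|G|\le6\log n$.

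Extend $\tilde\pi$ to all pairs by
$$\tilde\pi_{xy}=\frac1N\exp\Big(F(x)+G(y)-\frac\theta2\big(c(x,y)-\varphi(x)-\chi(y)\big)\Big).$$
Off $\mathcal T'$, each entry is at most $n^{-8}/N$. There are at most $N$ queries and $N$ keys, so $\|\tilde\pi-\pi^*\|_1\le2n^{-4}$.

After normalization, $\tilde\pi$ is within $4n^{-4}$ of $\pi^*$, and it is the Sinkhorn plan of its own marginals. The score on this finite set has positive rank $(N,1)$. Theorem 4.1 bounds the left side of (7) by $4n^{-4}+32Nn^{-4}\le1/n$.

**Step 4: Reduction to estimating $\Phi$.** The map $f$ depends only on the query. Averaging $\hat f$ over the known key law, we may assume the same of $\hat f$. For $x\in\mathsf S$ we have $\mu_\xi(x)=2/N$. By (7), there are signs $\sigma_x$, independent of $\xi$, such that
$$\sum_{x\in\mathsf S}\Big|\frac2N\Big(f(x)-\frac12\Big)-\sigma_x\Phi\Big|\le\frac1n.$$
Therefore the estimator $\hat\Phi=|\mathsf S|^{-1}\sum_{x\in\mathsf S}\sigma_x\frac2N(\hat f(x)-\frac12)$ satisfies
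$$|\mathsf S|\,|\hat\Phi-\Phi|\le\|\hat f-f\|_{L^1(\mu_\xi)}+1/n.\tag{8}$$

**Step 5: Moment matching.** Let $D=\lceil\log_2(4N)\rceil$. There are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $D$, whose first absolute moments differ by at least $c/D$ for an absolute constant $c>0$. This is the dual form of Bernstein's lower bound for polynomial approximation of $|t|$ (Cai and Low, 2011, Lemma 1). Draw the $\xi_i$ independently, all from $\Pi_0$ or all from $\Pi_1$.

Condition on the sample, except for which of the two clusters of a pair each query falls in. The conditioning data have a law independent of $\xi$. Pair $i$ then contributes $n_i\sim\mathrm{Bin}(n,2/N)$ independent signs $\epsilon_l$ of mean $\tau\xi_i$.

Their likelihood ratio against fair signs is $\prod_l(1+\tau\xi_i\epsilon_l)$. Expand it in the orthonormal basis of products of signs. The two mixtures have the same coefficients up to degree $D$, so their squared $L^2$ distance has expectation at most
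$$4\sum_{j>D}\mathbb E\binom{n_i}j\tau^{2j}\le4\sum_{j>D}\Big(\frac{2n\tau^2}N\Big)^j=4\sum_{j>D}8^{-j}\le8^{-D}.$$
Summing over the pairs, the probabilities of any event under the two mixture laws differ by at most $N2^{-D}\le1/4$.

The two prior means of $\sum_i|\xi_i|$ differ by some $g\ge cJ/(2D)$, and its standard deviation is at most $\sqrt J$. For large $m$, Chebyshev's inequality puts this sum within $g/4$ of its mean with probability at least $7/8$.

Consider the test that selects the prior whose mean of $\Phi$ is nearer to $\hat\Phi$. Under one of the priors, it errs with probability at least $3/8$. Under that prior, $|\hat\Phi-\Phi|\ge\tau g/(4N)$ with probability at least $1/4$. By (8),
$$\sup_\xi\mathbb E\|\hat f-f\|_{L^1(\mu_\xi)}\ge\frac{|\mathsf S|\,\tau g}{16N}-\frac1n\ge c'\,\frac{N^{3/2}}{\sqrt n\,\log N}$$
for an absolute constant $c'>0$. Since $c_k(H/\log n)^{k/2}\le N\le H^{k/2}$, the theorem follows. ∎

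### B.5 Proofs of Theorem 5.1 and Corollary 5.2

Let $\mathcal D$ be the set in Theorem 5.1, and let $\tau=\nu(\mathcal D^c)\le n^{-3}$. Write $\nu^{\mathcal D}$ for $\nu$ conditioned on $\mathcal D$, and $\pi^{\mathcal D},f^{\mathcal D}$ for its plan and attention map.

**Step 1: Truncating the population.** Let $\bar\pi$ be $\pi=\pi(\nu,\nu)$ conditioned on $\mathcal D\times\mathcal D$. Then $\|\bar\pi-\pi\|_1\le4\tau$, and the marginals of $\bar\pi$ are within $6\tau$ of $\nu^{\mathcal D}$.

Conditioning on a product set preserves the form in Definition 3.1, so $\bar\pi$ is the Sinkhorn plan of its own marginals. Theorem 4.1 and Lemma 4.2, applied on $\mathcal D$, give
$$\|\pi-\pi^{\mathcal D}\|_1\le C_kB^{k/2}\tau.$$
Testing against $\langle\sigma(x),v(y)\rangle$, with $\|\sigma\|\le\mathbf 1_{\mathcal D}$, yields
$$\int_{\mathcal D}\|f-f^{\mathcal D}\|\,d\nu\le b\,\|\pi-(1-\tau)\pi^{\mathcal D}\|_1+\int_{\mathcal D^c}\|v\|\,d\nu\le C_kbB^{k/2}\tau+b\sqrt\tau.$$
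Both marginals of $\pi$ equal $\nu$, so Jensen's inequality gives $\int\|f\|^2d\nu\le b^2$. Hence $\int_{\mathcal D^c}\|f\|\,d\nu\le b\sqrt\tau$.

**Step 2: The sample.** Let $\Omega$ be the event that all $n$ tokens lie in $\mathcal D$. Given $\Omega$, they are i.i.d. with law $\nu^{\mathcal D}$, and $\|f_n\|\le b$ everywhere. Theorem 4.3 and Step 1 give
$$\mathbb E[\mathcal E_n\mid\Omega]\le C_kbB^{3k/4}/\sqrt n.$$
In all cases $\|f_n\|\le\max_i\|v(X_i)\|$, so $\mathbb E\mathcal E_n^2\le Cnb^2$. Since $\mathbb P(\Omega^c)\le n^{-2}$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathcal E_n\mathbf 1_{\Omega^c}]\le Cb/\sqrt n$. This proves Theorem 5.1.

For Corollary 5.2, take a singular value decomposition $\Sigma^{1/2}K^\top Q\Sigma^{1/2}=UDW^\top$, with $D$ of size at most $k\times k$. The maps
$$q(x)=D^{1/2}W^\top\Sigma^{-1/2}x,\qquad\kappa(x)=D^{1/2}U^\top\Sigma^{-1/2}x$$
give the same score. Each of their coordinates is sub-Gaussian with variance proxy at most $H_\Sigma$. A union bound shows that Theorem 5.1 applies with $B=C_k(1+H_\Sigma)\log n$ and $b=C_k\|V\Sigma^{1/2}\|_2\sqrt{\log n}$. ∎

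### B.6 Proof of Theorem 5.3

For a list $z=(z_i)_{i\le n}$ of vectors, write $|z|_1=\frac1n\sum_i\|z_i\|$.

**Lemma B.2 (A head is Lipschitz in $\ell^1$).** *Consider two lists of $n$ triples, $(q,\kappa,v)$ and $(q',\kappa',v')$. Suppose that all queries and keys have squared norm at most $B\ge1$, and that all values have norm at most $b$. Their Sinkhorn outputs satisfy*
$$|o-o'|_1\le C_k\,b\,B^{(k+1)/2}\big(|q-q'|_1+|\kappa-\kappa'|_1\big)+|v-v'|_1.$$

*Proof.* Interpolate the two lists linearly, keeping the uniform marginals on $\{1,\dots,n\}$. For $|h|\le1$, Lemma B.1 gives $|h-u+w|\le9\Lambda M$. By (3) and Lemma 4.2,
$$\|\dot\pi_t\|_1\le C_kB^{k/2}\int|\dot s_t|\,d\pi_t\le C_kB^{(k+1)/2}\big(|\dot q|_1+|\dot\kappa|_1\big).$$
The second inequality uses both marginal constraints. Since $o_i=n\sum_j\pi_{ij}v_j$, we also have $|\dot o|_1\le b\|\dot\pi_t\|_1+|\dot v|_1$. Integrate in $t$. ∎

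At the layer following $\ell$, compare three outputs of each head: the output on the list $(X_i^\ell)$, the output on the list $(\bar X_i^\ell)$, and the population output $f(\bar X_i^\ell)$. Let $\epsilon_\ell$ be the $|\cdot|_1$ distance between the last two, summed over the heads. The $\bar X_i^\ell$ are i.i.d., so the one-layer theorems apply to $\epsilon_\ell$.

**(a)** Lemma B.2 and Theorem 4.3 give
$$e_{\ell+1}\le C_kN_h\Gamma H^{k/2+1}e_\ell+\Gamma\epsilon_\ell,\qquad\mathbb E\epsilon_\ell\le C_kN_hH^{3k/4}/\sqrt n.$$
Iterating from $e_0=0$ proves the claim.

**(b)** Here $C$ denotes constants that are polynomial in $N_h,\Gamma$ for fixed $k,L$. By Jensen's inequality and the marginal constraints, a population head satisfies $\mathbb E\,g(\|f(X)\|)\le\mathbb E\,g(\|v(X)\|)$ for every increasing convex $g$. By induction, each $\|\bar X_1^\ell\|$ has sub-Gaussian norm at most $C$. Theorem 5.1 then gives
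$$\mathbb E\epsilon_\ell\le C(\log n)^{3k/4+1/2}/\sqrt n.$$

Attention outputs are convex combinations of values, so $\max_i\|X_i^\ell\|\le C(1+\max_i\|X_i^0\|)$. Thus there is an event $\Omega$, of probability at least $1-n^{-2}$, on which all $X_i^\ell$ and $\bar X_i^\ell$ with $\ell\le L$ have norm at most $C\sqrt{\log n}$. On $\Omega$, Lemma B.2 gives
$$e_{\ell+1}\le C(\log n)^{k/2+1}e_\ell+\Gamma\epsilon_\ell.$$
Iterating, we obtain $\mathbb E[e_L\mathbf 1_\Omega]\le C(\log n)^{\gamma_L+1/2}/\sqrt n$. Finally, $\mathbb Ee_L^2\le C\log n$, so the event $\Omega^c$ contributes at most $C\sqrt{\log n}/n$. ∎
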